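# Bounding the Grid Size of Pure Perfect Bayesian Equilibria in Sequential Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Thoma, Bosshard and Seuken compute and verify $\varepsilon$-perfect Bayesian equilibria of sequential auctions in pure strategies that are constant on the cells of a type grid. We determine how many cells such strategies need in $T$-round first-price auctions with two bidders per round, reserve prices and announced winning bids. Types are independent and one-dimensional, and values are linear in the type and exceed the reserve by at most 1. For every fixed $T\ge2$, the worst-case answer is $\Theta(\varepsilon^{-T})$. First, we construct an auction that needs $\frac13(1200\,T^2\varepsilon)^{-T}$ cells whenever $\varepsilon$ is below a threshold of order $T^{-4}$. This holds for every placement of the cells, every equilibrium and all off-path beliefs. Second, we prove that $5(24\,T^3/\varepsilon)^T$ cells suffice in every auction of the class, and that the verification bound of the resulting strategies is at most $\varepsilon$. We also give a two-round auction in which monotone strategies have utility loss above $1/200$ on every grid.

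## 1 Introduction

A bidder who wins one round of a sequential auction often has to compete again in the next. If the price is announced, her bid tells later rivals how hard they must bid against her. Good strategies have to balance winning today against staying hidden for tomorrow, and this makes equilibria difficult both to derive and to compute.

### 1.1 Abstraction size in sequential auctions

Thoma, Bosshard and Seuken (2025), henceforth TBS, compute approximate perfect Bayesian equilibria (PBEs) in a finite abstraction. They partition each type space into cells, assign one bid to each cell at each public belief state, and solve the stage auctions backwards. A verification phase then bounds the utility loss in the original auction. Their experiments use 100 to 200 cells for up to four rounds, and they enforce monotone bids to keep the number of beliefs small.

Verification measures the quality of a given output. It does not say how large the abstraction must be before a good output exists. With one-dimensional types, one might expect that it is enough to resolve values to within about $\varepsilon/T$. We show that this is false. A pure strategy has only the bidder's type to randomize with, and announced bids use up this randomness.

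### 1.2 Our Contribution

We study *pairwise auctions*: sequential first-price auctions with two invited bidders per round, reserve prices, announced winning bids, independent one-dimensional types and linear values (Section 3). Money is scaled so that no value exceeds its reserve by more than 1. We prove two bounds that match for every fixed number of rounds.

First, we construct a pairwise auction with $T+1$ bidders in which every pure piecewise-constant $\varepsilon$-PBE needs $\frac13(1200\,T^2\varepsilon)^{-T}$ cells, provided $\varepsilon\le 1/(300000\,T^4)$ (Section 4). Choosing a new grid at each history does not avoid the growth, because the number of belief states on the equilibrium path is exponential too. For fixed $T$, the exponent $T$ persists for ex-ante Nash equilibria. A two-round member of the same family shows that enforcing monotonicity can prevent convergence altogether.

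Second, every pairwise auction has an abstraction with $5(24\,T^3/\varepsilon)^T$ cells per bidder that contains an $\varepsilon$-PBE with verification bound at most $\varepsilon$ (Section 5). For fixed $T\ge 2$, the best worst-case guarantee obtainable with $m$ cells is therefore $\Theta(m^{-1/T})$. The exponential number of cells is a cost of purity: with mixed strategies, our hard auction needs only $O(T^4/\varepsilon)$ cells.

## 2 Related Work

### 2.1 Concealment and Randomization

The incentive to hide one's type from future opponents is the *ratchet effect* (Laffont and Tirole 1988). It leads to pooling and signal jamming in repeated first-price auctions (Hörner and Jamison 2008; Ding, Jeitschko and Wolfstetter 2010; Bergemann and Hörner 2018). We use this idea in a quantitative form that covers all approximate equilibria with finitely many bids per history, and that survives $T$ rounds with polynomial losses.

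The closest lower bounds concern repeated games with limited randomness. Budinich and Fortnow (2011) show that repeated matching pennies needs linearly many random bits. Hubáček, Naor and Ullman (2016) extend this to stage games whose equilibria all use randomness and all give minmax payoffs. They also show that constant randomness suffices in many other games. Our final counting step follows their idea that randomness is spent round by round. Their theorems do not apply here, however. With known values, sequential first-price auctions have pure subgame-perfect equilibria, up to infinitesimal overbidding (Paes Leme, Syrgkanis and Tardos 2012). We must therefore prove that values stay hidden for all $T$ rounds.

### 2.2 Equilibrium Computation

Verification of piecewise-constant strategies goes back to Bosshard et al. (2020) for single-round auctions, and TBS extend it to PBEs. Pieroth, Kohring and Bichler (2023) verify ex-ante equilibria of multi-stage games and show that the verifier's error decreases under refinement for Lipschitz strategies. These results evaluate a given profile. We are not aware of earlier bounds on how many cells an approximate PBE of a sequential auction requires.

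Our upper bound combines known tools: trembles (Kreps and Wilson 1982), bid sets that exclude ties (as in Reny and Zamir 2004), purification with atomless types (Milgrom and Weber 1985), and small supports from basic solutions (Koller and Megiddo 1996). The work lies in reaching the exponent $T$ while representing every belief, on or off the path, by a set of cells.

## 3 Preliminaries

### 3.1 Formal Model

A *pairwise auction* has $T$ rounds. In round $t$, one item is offered to two designated bidders in a first-price sealed-bid auction with reserve $r_t$. A fixed one of the two wins ties. Either may abstain, written $\bot$, and a bid below the reserve counts as abstention. The auctioneer announces the winner and the winning bid, or that there was no sale. A *history* $h$ lists these outcomes, and $h_t$ is the history at the start of round $t$.

The types $\theta_i\in[0,1)$ are independent and have densities. Winning round $t$ is worth $\alpha_{i,t}(x_{<t})\,\theta_i$ to bidder $i$, where $x_{<t}$ denotes the past allocations. Not winning is worth zero. We measure bids and values net of the reserve. An action is thus $\bot$ or a bid $b\ge0$, and we order $\bot$ below all bids. The *net value* is
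$$w_{i,t}(\theta_i\mid x_{<t})=\alpha_{i,t}(x_{<t})\,\theta_i-r_t .$$
We fix the unit of money by requiring $w_{i,t}\le1$.

The following family resembles the sequential Local-Local-Global auction of TBS, with first-price payments, additive values and ascending reserves.

**Example 1 (One global and $T$ local bidders).** Fix $0<\eta\le1/20$ and positive probabilities $\pi_0,\dots,\pi_T$ summing to 1. Let $\lambda=4/\eta$. Item $t$ is worth $\lambda^t\theta$ to a bidder of type $\theta$ and has reserve $\lambda^t-1$. It is offered to the global bidder $G$, who wins ties, and to local bidder $t$.

For $0\le k\le T$, *class $k$* is the interval $[1-4\lambda^{-k-1},\,1-2\lambda^{-k-1})$. With probability $\pi_k$, the type of $G$ is uniform on class $k$. Each local type is uniform on class $0$ or on class $T$, with probability $1/2$ each. The net value $w_t=1-\lambda^t(1-\theta)$ of a type in class $k$ satisfies
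$$w_t\in[1-\eta,1]\ \text{ if } t\le k,\qquad w_t\le-1\ \text{ if } t>k. \tag{1}$$
We call the type *keen* in round $t$ in the first case and *idle* in the second. In effect, $G$ wants the first $k$ items, and $k$ is private.

### 3.2 Utility and Equilibrium

A pure strategy assigns an action $\sigma_i(\theta_i\mid h)$ to each type and history, measurably in the type. It is *finitary* if it takes finitely many values at each history. It is *piecewise constant with $m$ cells* if there is one partition of $[0,1)$ into $m$ intervals on which every $\sigma_i(\cdot\mid h)$ is constant. Finitary strategies include those that use a different grid at each history.

Utility is the sum of net value minus bid over the rounds won. Expected utility at $h$ is computed by drawing the other types from the public belief $\mu(\cdot\mid h)$ and playing the remaining rounds. The *utility loss* of a type at $h$ is the supremum of its gains from changing its strategy.

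**Definition 1 (Equilibrium).** Strategies and beliefs form an *$\varepsilon$-PBE* if beliefs start at the prior and follow Bayes' rule whenever possible, and every type has utility loss at most $\varepsilon$ at every history. Strategies form an *ex-ante $\varepsilon$-Nash equilibrium* if no deviation gains more than $\varepsilon$ in expectation over all types.

A *public belief state* (PBS) consists of the round, the past allocations and the public beliefs. In the abstraction of TBS, strategies are piecewise constant and depend on the history only through the PBS. A transition function maps each PBS and outcome to the next PBS, and every belief is a prior restricted to a union of cells. We call such a profile an *abstract profile*.

Its *verification bound* (TBS, Theorem 2) is defined as follows. For each bidder and PBS, take the largest gain from changing only the current bid, over all cells and both endpoints of each cell, where the endpoint type follows the cell's strategy. Add these gains along a chain of successive PBSs, and maximize over chains and bidders.

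## 4 Lower Bound

The argument has three steps. In round $t$, class $t$ has nothing left to hide, and we show that it must spread over bids of probability $O(\varepsilon)$. This does not constrain higher classes directly, since off-path beliefs might hold them to a single bid. We therefore show next that each class must imitate the class below it. Finally, class $T$ inherits the randomness of all $T$ rounds, and we count the cells that this takes.

### 4.1 Bidding in a Single Round

Fix a finitary profile in Example 1, a number $\varepsilon>0$, and a round-$t$ history $h$ that is *on path*, meaning that it has positive probability. Given $h$, the type of local $t$ follows its prior and is independent of the type of $G$. Let $H(b)$ be the probability that the local's action at $h$ is at most $b$. Define
$$a(h)=\Pr[G\text{ is keen}\mid h],\qquad c(h)=\Pr[G\text{ is in class }t\mid h],$$
$$d(h)=1-\max_{b\ge0}\,(1-b)H(b).$$
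The number $d(h)\in[0,1]$ is what competition costs a global bidder with net value 1.

The *myopic* types in round $t$ are all types of local $t$ and the types of $G$ in classes $0,\dots,t$. None of them can profit from later rounds. The *regret* of a type is the supremum of its gains in round-$t$ payoff from changing its action. A myopic type is *exceptional* if its regret exceeds $\varepsilon$, and *regular* otherwise. Let $\nu(h)$ be the sum, over the two bidders, of the probability of being exceptional given $h$. In an $\varepsilon$-PBE we have $\nu=0$, so $\nu$ matters only for ex-ante equilibria.

A bid $b\ge0$ is *rare* at $h$ if $G$ places it with probability at most $12\varepsilon$ given $h$.

**Proposition 1 (Stage bounds).** *Let $\varepsilon,\eta\le\delta\le1/20$. At every on-path history $h$ of round $t$:*

1. $\Pr[G\text{ is idle and bids}\mid h]\le4\nu+4\delta a$.
2. $d\le a+4\nu+2\delta$.
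3. $d\ge\min\{c,1/2\}-\nu-4\delta$.
4. *If $a\le1/8$, then* $\Pr[G\text{ is in class }t\text{ and does not place a rare bid}\mid h]\le32\nu$.

Parts 2 and 3 say that the cost of a round tracks the belief that $G$ is keen. Part 4 is a quantitative form of the usual argument against atoms in first-price auctions. All proofs are in Appendix A.

### 4.2 Pooling across Rounds

For $T\ge2$, let $\mathcal A_T$ be Example 1 with
$$\gamma=\frac1{100\,T^2},\qquad \delta=\frac{\gamma^2}{30}=\frac1{300000\,T^4},\qquad \eta=\frac\delta T,$$
$$\pi_k=(1-\gamma)\gamma^k\ \ (k<T),\qquad \pi_T=\gamma^T.$$
Then $G$ is in class $s$ or higher with probability $\gamma^s$, and every $\pi_k$ is at least $\gamma^T$. We write $P,\mathbb E$ for probability and expectation under the profile, and $P_k,\mathbb E_k$ when we condition on $G$ being in class $k$.

**Definition 2 (Stable profile).** A finitary profile of $\mathcal A_T$ is *$\varepsilon$-stable* if:

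- for every $k$, no deviation of $G$ gains more than $\varepsilon$ in expectation conditional on class $k$;
- for every $t$, we have $\mathbb E[\nu(h_t)]\le\delta\gamma^T$.

Stability places no restriction on off-path beliefs, and it covers both solution concepts.

**Proposition 2.** *Every finitary $\varepsilon$-PBE of $\mathcal A_T$ is $\varepsilon$-stable. So is every finitary ex-ante $(\delta\gamma^T\varepsilon/2)$-Nash equilibrium.*

**Proposition 3 (Pooling).** *Consider an $\varepsilon$-stable profile with $\varepsilon\le\delta$, and let $1\le s\le T$.*

1. *Under $P_s$, the global bidder wins round $s$ with probability at least $1-2\gamma$.*
2. *If $A$ is a set of round-$s$ histories in which $G$ has won all previous rounds, then $P_s(A)\ge P_{s-1}(A)-4\sqrt\gamma$.*

Classes $s-1$ and $s$ have almost the same values for the first $s-1$ items, so class $s$ can imitate class $s-1$ almost for free. By Proposition 1, its cost in round $s$ grows with the likelihood ratio between the two classes. Imitation is unprofitable only if this ratio is close to 1.

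### 4.3 Counting Cells and Beliefs

Together, Propositions 1 and 3 show that class $T$ wins all rounds with rare bids with probability at least $1/2$. Each such sequence of bids has probability at most $(12\varepsilon)^T$, and each cell can produce only one of them. This gives our main result.

**Theorem 1 (Lower bound).** *Let $T\ge2$ and $0<\varepsilon\le 1/(300000\,T^4)$. Consider a pure finitary profile of $\mathcal A_T$ that is an $\varepsilon$-PBE or an ex-ante $(\delta\gamma^T\varepsilon/2)$-Nash equilibrium.*

1. *If the global bidder's strategy is piecewise constant with $m$ cells, then*
$$m\ \ge\ \frac13\left(\frac1{1200\,T^2\varepsilon}\right)^{T}.$$
2. *In any case, at least $\frac13(1200\,T^2\varepsilon)^{-(T-1)}$ distinct PBSs of round $T$ are reached with positive probability.*

Part 2 applies to any solver for pure finitary strategies that treats each reached PBS separately. It holds even if the solver refines its grid adaptively and never visits an unreached belief.

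The values in $\mathcal A_T$ have steep slopes. For fixed $T$, rescaling them into $[0,1]$ changes only the constants. The exponential growth in $T$ does not depend on steep slopes either, if we allow one extra round with posted prices.

**Corollary 1 (Bounded values).** *For every $T\ge2$ there is an auction with $T$ pairwise first-price rounds and one final posted-price round with the following properties. Each item is worth the bidder's type $\theta\in[0,1)$, and all reserves and posted prices lie in $[0,1]$. For $0<\varepsilon\le\delta/(4T)$, every pure piecewise-constant $\varepsilon$-PBE uses at least $\frac13(4800\,T^3\varepsilon)^{-T}$ cells for some bidder.*

### 4.4 Monotone Strategies

Pooling requires neighboring classes to share many bids, whereas a monotone strategy lets them share at most one. The monotonicity restriction in the experiments of TBS can therefore cause an error that no refinement removes.

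**Proposition 4.** *Consider Example 1 with $T=2$, $\eta=1/200$ and $\pi=(7/8,1/16,1/16)$. There is no pure finitary $(1/200)$-PBE in which the first-round action of $G$ is nondecreasing in her type.*

## 5 Upper Bound

Without the monotonicity restriction, the abstraction can reach any accuracy in pairwise auctions, and the exponent in Theorem 1 is optimal.

**Theorem 2 (Upper bound).** *For every $T$-round pairwise auction and every $\varepsilon\in(0,1]$, there is an abstract profile with at most*
$$5\left(\frac{24\,T^3}{\varepsilon}\right)^T$$
*cells per bidder that is an $\varepsilon$-PBE and has verification bound at most $\varepsilon$.*

We give the two bidders of each round interleaved bid grids, so that every relevant real bid is equivalent to a nearby grid bid. We then take a mixed equilibrium of the discretized auction and implement its lotteries by splitting intervals of types. Done directly, this gives exponent $T+1$. We save one factor in the last round, where only the overall distribution of bids matters to the opponent. The theorem asserts existence; it does not claim that best-response dynamics find this profile.

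**Corollary 2 (Tight rate).** *Let $M(T,\varepsilon)$ be the least $m$ such that every $T$-round pairwise auction has a pure piecewise-constant $\varepsilon$-PBE with at most $m$ cells per bidder. For $T\ge2$ and $0<\varepsilon\le1/(300000\,T^4)$,*
$$\log M(T,\varepsilon)=T\bigl(\log(1/\varepsilon)\pm O(\log T)\bigr).$$
*In particular, $M(T,\varepsilon)=\Theta(\varepsilon^{-T})$ for fixed $T\ge2$.*

This follows by combining Theorems 1 and 2. Stopping the construction before the lotteries are implemented shows what purity costs.

**Corollary 3 (Mixed strategies).** *Suppose the values in a pairwise auction do not depend on past allocations, as in $\mathcal A_T$. Then for every $\varepsilon\in(0,1]$ there is an $\varepsilon$-PBE with $O(T^4/\varepsilon)$ cells per bidder, in which each cell is assigned a lottery over actions at each history.*

## 6 Conclusion

We have determined the worst-case grid size for pure approximate PBEs of pairwise first-price auctions. Each round costs a factor of $1/\varepsilon$, up to a polynomial in $T$, even though types are one-dimensional. Better search or sharper verification cannot improve this rate, because smaller abstractions contain no $\varepsilon$-PBE.

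The result is a worst-case statement and does not conflict with the accurate solutions that TBS report for their benchmarks. We have not optimized the constants. The histories that we count have exponentially small total probability, which is why the ex-ante bound carries the factor $\gamma^T$.

Two questions remain. Is the exponent still $T$ when all bids are announced? And can mixed strategies reduce the number of belief states as much as they reduce the number of cells?

## References

Bergemann, D., and Hörner, J. 2018. Should first-price auctions be transparent? *American Economic Journal: Microeconomics* 10(3).

Bosshard, V., Bünz, B., Lubin, B., and Seuken, S. 2020. Computing Bayes-Nash equilibria in combinatorial auctions with verification. *Journal of Artificial Intelligence Research* 69. arXiv:1812.01955.

Budinich, M., and Fortnow, L. 2011. Repeated matching pennies with limited randomness. In *ACM EC*.

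Hörner, J., and Jamison, J. 2008. Sequential common-value auctions with asymmetrically informed bidders. *Review of Economic Studies* 75(2).

Hubáček, P., Naor, M., and Ullman, J. 2016. When can limited randomness be used in repeated games? *Theory of Computing Systems* 59. arXiv:1507.01191.

Koller, D., and Megiddo, N. 1996. Finding mixed strategies with small supports in extensive form games. *International Journal of Game Theory* 25.

Kreps, D. M., and Wilson, R. 1982. Sequential equilibria. *Econometrica* 50(4).

Laffont, J.-J., and Tirole, J. 1988. The dynamics of incentive contracts. *Econometrica* 56(5).

Milgrom, P. R., and Weber, R. J. 1985. Distributional strategies for games with incomplete information. *Mathematics of Operations Research* 10(4).

Paes Leme, R., Syrgkanis, V., and Tardos, É. 2012. Sequential auctions and externalities. In *SODA*. arXiv:1108.2452.

Pieroth, F. R., Kohring, N., and Bichler, M. 2023. Equilibrium computation in multi-stage auctions and contests. arXiv:2312.11751.

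Reny, P. J., and Zamir, S. 2004. On the existence of pure strategy monotone equilibria in asymmetric first-price auctions. *Econometrica* 72(4).

Thoma, V., Bosshard, V., and Seuken, S. 2025. Computing perfect Bayesian equilibria in sequential auctions with verification. In *AAAI*. arXiv:2312.04516.

## Appendix A: Proofs

### Proof of Proposition 1

All probabilities are conditional on $h$. Let $F(b)$ and $F^-(b)$ be the probabilities that the action of $G$ is at most $b$ and less than $b$, respectively. A bid $b$ of $G$ wins with probability $H(b)$, and a local bid $y$ wins with probability $F^-(y)$. A set of types *uses* an action if it takes that action with positive probability. We begin with two observations.

**Observation A.** *Suppose that*
$$\nu\le1/4\quad\text{and}\quad 1-a-\nu>2\delta. \tag{2}$$
*Then regular idle types use only $\bot$, and regular keen local types bid in $[0,a+\nu+\delta]$.*

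Regular idle types have probability at least $1-a-\nu>\varepsilon$ for $G$ and at least $1/2-\nu>\varepsilon$ for the local. Suppose they use some bid. Take the highest such bid, and attribute it to $G$ if both bidders use it. It beats every action used by the opponent's regular idle types, so it wins with probability above $\varepsilon$. Each win costs at least 1 by (1). Abstaining thus gains more than $\varepsilon$, a contradiction.

A keen local type with net value $w$ can therefore earn at least $w(1-a-\nu)>\varepsilon$ by bidding 0. If it is regular, its payoff is at least $w(1-a-\nu)-\varepsilon>0$. It thus places a bid $y$ with $w-y\ge w(1-a-\nu)-\varepsilon$, which gives $y\le a+\nu+\delta$.

**Observation B.** *Suppose that*
$$d+\nu+2\delta<1/2. \tag{3}$$
*Then every regular class-$t$ type of $G$ earns at least $1-d-2\delta$ in round $t$. It places a bid $b\le d+2\delta$ with $H(b)>1/2+\nu$, and $b$ beats an action used by regular keen local types.*

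By (1), such a type can earn $1-d-\eta$, so it earns at least $1-d-2\delta>1/2+\nu$. Its payoff is at most $(1-b)H(b)$, so both factors are at least $1-d-2\delta$. The last claim holds because idle or exceptional local types have probability at most $1/2+\nu$.

*Part 1.* If $\nu>1/4$, the bound is trivial. If (2) holds, the probability is at most $\nu$ by Observation A. In the remaining case $1-a\le\nu+2\delta<1/2$. Hence $a>1/2$, and $G$ is idle with probability at most $\nu+4\delta a$.

*Part 2.* If (2) fails, the right-hand side is at least 1. Otherwise let $b=a+\nu+\delta<1$. Observation A gives $H(b)\ge1-\nu$, so $d\le 1-(1-b)(1-\nu)\le b+\nu$.

*Part 3.* We may assume $c>\nu$ and (3), as the claim is immediate otherwise. Let $\underline b$ and $\overline b$ be the lowest and highest bids used by regular class-$t$ types of $G$. Then $F(\overline b)\ge F^-(\underline b)+c-\nu$. By Observation B, some regular keen local type, with net value $w$, takes an action at most $\underline b$. It earns at most $wF^-(\underline b)$. By bidding just above $\overline b$, it can earn arbitrarily close to
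$$(w-\overline b)F(\overline b)\ \ge\ wF^-(\underline b)+w(c-\nu)-\overline b .$$
Hence $c-\nu-\delta\le w(c-\nu)\le\overline b+\varepsilon\le d+3\delta$.

*Part 4.* We may assume $\nu\le1/32$. Then (2) holds, part 2 gives $d\le1/4+2\delta$, and so (3) holds. For each bid $b$ used by regular class-$t$ types of $G$, let $y(b)$ be the highest bid at most $b$ that is used by regular keen local types. It exists by the two observations. Group the bids $b$ according to $y(b)$.

Consider a group with common value $y$ and highest member $b$, and put $\nu_y=H(b)-H(y)$. Only exceptional local types use bids in $(y,b]$, and these intervals are disjoint for different groups. Thus $\sum_y\nu_y\le\nu$.

A regular class-$t$ type with net value $v$ that lowers its bid from $b$ to $y$ gains
$$(b-y)H(b)-(v-y)\nu_y\ \ge\ (b-y)/2-\nu_y .$$
Therefore $b-y\le2\varepsilon+2\nu_y$.

Next put $m_y=F(b)-F^-(y)$. A regular keen local type that raises its bid from $y$ to just above $b$ gains arbitrarily close to
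$$(w-b)m_y-(b-y)F^-(y)\ \ge\ m_y/2-(b-y),$$
since $w-b\ge3/4-5\delta\ge1/2$. Therefore $m_y\le6\varepsilon+4\nu_y$.

If the group contains a bid that is not rare, then $m_y>12\varepsilon$, and so $m_y\le8\nu_y$. The bids in all such groups have total probability at most $8\nu$. Exceptional types of $G$ add at most $\nu$. ∎

### Proof of Proposition 2

A myopic type earns at most zero after round $t$, and it earns exactly zero by abstaining. By changing its round-$t$ action and abstaining afterwards, it can thus gain any amount below its regret.

In an $\varepsilon$-PBE, beliefs at on-path histories are the true conditional distributions. Hence no myopic type is exceptional and $\nu=0$. The first condition of Definition 2 follows from sequential rationality at the empty history.

Now consider an ex-ante $\varepsilon'$-Nash equilibrium with $\varepsilon'=\delta\gamma^T\varepsilon/2$. A deviation can be restricted to class $k$, so its conditional gain is at most $\varepsilon'/\pi_k\le\varepsilon$. For each of the two bidders of round $t$, let all myopic types deviate as above at all on-path histories of that round. Nearly optimal actions can be chosen measurably, since there are finitely many such histories and finitely many opposing bids. It follows that the bidder's expected regret, counted as zero for types that are not myopic, is at most $\varepsilon'$. Markov's inequality gives $\mathbb E[\nu(h_t)]\le2\varepsilon'/\varepsilon=\delta\gamma^T$. ∎

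### Proof of Proposition 3

Write $a_s,c_s,d_s,\nu_s$ for the values at $h_s$, and let $\bar\gamma=\gamma/(1-\gamma)$. Note that $\gamma\le1/400$. Since $P_k\le P/\pi_k$ and $\mathbb E[a_s]=\gamma^s$, we have
$$\mathbb E_k[\nu_s]\le\delta\ \text{ for all }k,\qquad \mathbb E_{s-1}[a_s]\le\bar\gamma. \tag{4}$$
Proposition 1(2) then gives $\mathbb E_{s-1}[d_s]\le\bar\gamma+6\delta$.

**Step 1: Imitation.** Let $R_t=1-b$ if $G$ wins round $t$ with bid $b$, and $R_t=0$ otherwise. Put $U_k=\mathbb E_k[R_1+\dots+R_k]$, with $U_0=0$. By (1), the expected utility of class $k$ is at most $U_k$. Moreover, a class-$k$ type that abstains after round $k$ receives at least $R_1+\dots+R_k-\delta$, because $T\eta=\delta$.

To *imitate* a class, $G$ draws a fictitious type from it and follows that type's strategy. This is an average of pure deviations, so it gains at most $\varepsilon\le\delta$. Letting class $k<s$ imitate class $s$ for $k$ rounds and then abstain gives
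$$\mathbb E_s[R_1+\dots+R_k]\le U_k+2\delta. \tag{5}$$
Now let class $s$ imitate class $s-1$ for $s-1$ rounds, maximize $(1-b)H(b)$ in round $s$, and then abstain. This gives $U_{s-1}+1-\mathbb E_{s-1}[d_s]\le U_s+2\delta$, and hence
$$U_s-U_{s-1}\ge1-\bar\gamma-8\delta. \tag{6}$$

From (6) and (5) with $k=s-1$, we get $\mathbb E_s[R_s]\ge1-\bar\gamma-10\delta\ge1-2\gamma$. As $R_s$ is at most the indicator of winning round $s$, part 1 follows. We also have $\mathbb E_s[R_s]\le1-\mathbb E_s[d_s]$ by the definition of $d$, so
$$\mathbb E_s[d_s]\le\bar\gamma+10\delta. \tag{7}$$

Part 2 is trivial for $s=1$, so let $s\ge2$. Let $W$ be the set of on-path round-$s$ histories in which $G$ won round $s-1$. Applying (6) twice and (5) with $k=s-2$ gives $\mathbb E_s[R_{s-1}+R_s]\ge2-2\bar\gamma-18\delta\ge2-3\gamma$. Thus
$$P_s(W)\ge1-3\gamma. \tag{8}$$

**Step 2: The likelihood ratio.** Define the measure $Q=P/\pi_{s-1}$ on round-$s$ histories, so that $Q\ge P_{s-1}$. If $G$ wins round $s-1$, then she is keen in that round, or she is idle and bids. Proposition 1(1) gives $P(W)\le\gamma^{s-1}+4\delta\gamma^T+4\delta\gamma^{s-1}$. Hence
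$$Q(W)\le\frac{1+8\delta}{1-\gamma}\le1+2\gamma. \tag{9}$$

On histories with $P_s(h)>0$, let
$$L(h)=\min\left\{\frac{P_s(h)}{Q(h)},\ \frac1{2\gamma}\right\}.$$
By Bayes' rule, $c(h)=\pi_sP_s(h)/P(h)\ge\gamma P_s(h)/Q(h)$. Thus $\gamma L\le\min\{c_s,1/2\}$. Proposition 1(3), together with (4) and (7), yields $\gamma\,\mathbb E_s[L]\le\bar\gamma+15\delta$, and so $\mathbb E_s[L]\le1+2\gamma$.

On the other hand, $1/L\le Q/P_s+2\gamma$, so (9) gives $\mathbb E_s[\mathbf 1_W/L]\le1+4\gamma$. Adding the two bounds and using (8), we obtain
$$\mathbb E_s\bigl[\mathbf 1_W\,(L+1/L-2)\bigr]\le12\gamma .$$
For all $x>0$ we have $((1-1/x)^+)^2\le x+1/x-2$. The Cauchy–Schwarz inequality therefore gives
$$\sum_{h\in W}\bigl(P_s(h)-Q(h)\bigr)^+\le\mathbb E_s\bigl[\mathbf 1_W(1-1/L)^+\bigr]+2\gamma\le\sqrt{12\gamma}+2\gamma .$$

After discarding histories of probability zero, we have $A\subseteq W$. By (8) and (9),
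$$\begin{aligned}
P_{s-1}(A)-P_s(A)&\le\sum_{h\in W}\bigl(Q(h)-P_s(h)\bigr)^+\\
&=\sum_{h\in W}\bigl(P_s(h)-Q(h)\bigr)^++Q(W)-P_s(W)\\
&\le\sqrt{12\gamma}+7\gamma\ \le\ 4\sqrt\gamma. \qquad ∎
\end{aligned}$$

### Proof of Theorem 1

By Proposition 2, the profile is $\varepsilon$-stable. Let $D_s$ be the set of on-path histories of length $s$ in which $G$ has won every round with a bid that was rare when placed. The set $D_0$ consists of the empty history. We show by induction that
$$P_s(D_s)\ge1-5s\sqrt\gamma. \tag{10}$$

This holds for $s=0$. For $s\ge1$, let $A=\{h\in D_{s-1}:a(h)\le1/8\}$. By (4) and Markov's inequality, $P_{s-1}(A)\ge P_{s-1}(D_{s-1})-9\gamma$. Proposition 3(2) gives $P_s(A)\ge P_{s-1}(A)-4\sqrt\gamma$.

A play through $A$ continues into $D_s$ unless $G$ fails to place a rare bid or fails to win in round $s$. Under $P_s$, passing through $A$ without placing a rare bid has probability at most $32\,\mathbb E[\nu_s]/\pi_s\le32\delta$, by Proposition 1(4). Failing to win has probability at most $2\gamma$, by Proposition 3(1). The total decrease is at most $9\gamma+4\sqrt\gamma+32\delta+2\gamma\le5\sqrt\gamma$, which proves (10).

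Since $\sqrt\gamma=1/(10T)$, we get $P(D_s)\ge\pi_s/2\ge\gamma^s/3$ for all $s\le T$. Each history in $D_s$ has probability at most $(12\varepsilon)^s$ under $P$. Therefore
$$|D_s|\ \ge\ \frac13\left(\frac{\gamma}{12\varepsilon}\right)^s=\frac13\left(\frac1{1200\,T^2\varepsilon}\right)^s .$$

For $h\in D_s$, let $C(h)$ be the set of types of $G$ whose strategy places the announced bid in each round of $h$. This set is nonempty. Two distinct histories in $D_s$ require different bids after their longest common prefix, so their sets are disjoint.

If the strategy is piecewise constant, each $C(h)$ is a union of cells. Hence $m\ge|D_T|$, which is part 1. The posterior about $G$ at $h$ is concentrated on $C(h)$, so the histories in $D_{T-1}$ have distinct PBSs. This is part 2. ∎

### Proof of Corollary 1

Let $\Delta=1/(4T)$. Keep the bidders, tie-breaking and class probabilities of $\mathcal A_T$, but let class $k$ be $[3k\Delta,(3k+1)\Delta)$. Item $t$ is worth $\theta$ and has reserve $r_t=(3t-1)\Delta$. In the final round, each bidder who was invited in round $t$ and did not win may buy a perfect substitute for item $t$ at price $p_t=3t\Delta$. Substitutes are in unlimited supply.

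Take an $\varepsilon$-PBE and replace the final purchases by optimal ones. This weakly raises each bidder's own utility and affects nobody else, so no utility loss increases. A bidder's utility from item $t$ and its substitute is now
$$(\theta-p_t)^++\mathbf 1[\text{she wins round }t]\cdot\bigl(\min\{\theta,p_t\}-r_t-b\bigr).$$
The first term does not depend on play. The effective net value $\min\{\theta,p_t\}-r_t$ equals $\Delta$ in classes $k\ge t$ and is at most $-\Delta$ in classes $k<t$.

In units of $\Delta$, the first $T$ rounds thus form an $(\varepsilon/\Delta)$-PBE of an auction satisfying (1). The proof of Theorem 1 uses the values only through (1), so it applies with $4T\varepsilon$ in place of $\varepsilon$. ∎

### Proof of Proposition 4

Suppose such an equilibrium exists. We apply Proposition 1 with $\varepsilon=\delta=1/200$ and $\nu=0$. In round 1 we have $a=1/8$, so the first-round cost satisfies $d_1\le1/8+2\delta$ and Observation B applies.

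By Proposition 1(4), each bid used by class 1 has total probability at most $12/200<1/16$. Class 1 therefore uses at least two bids. Let $b$ be the lowest and $b'>b$ the highest. By monotonicity, class 0 takes actions at most $b$, and class 2 bids at least $b'$. Since $b'$ has probability below $\pi_2$, class 2 uses a bid $b''>b'$, which no other class uses. Fix a class-2 type $\theta$ that bids $b''$.

This type wins round 1 with probability $H(b'')\ge H(b)>1/2$. After that win we have $c=1$, so Proposition 1(3) gives $d\ge1/2-4\delta$. The utility of $\theta$ is therefore at most
$$(1-d_1)+1-\tfrac12\bigl(\tfrac12-4\delta\bigr)=\tfrac74-d_1+2\delta .$$

Suppose $\theta$ bids $b$ instead. Its net value exceeds that of every class-1 type, so it earns at least $1-d_1-2\delta$ in round 1. Almost surely the resulting history is on path, because class 1 uses $b$. After a win we have $a=0$. After a loss, all of class 0 would have lost too, so $a\le\pi_2/\pi_0=1/14$. By Proposition 1(2) and (1), the type can earn at least $1-1/14-3\delta$ in round 2. The deviation gains at least $1/4-1/14-7\delta>\varepsilon$, a contradiction. ∎

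### Proof of Theorem 2

Let $N=\lceil3T^2/\varepsilon\rceil\le4T^2/\varepsilon$ and $\zeta=1/N$.

**Step 1: Discretization.** Each round has three possible allocations, so bidder $i$ has at most $(3^T-1)/2$ net value functions $w_{i,t}(\cdot\mid x_{<t})$. Cut $[0,1)$ wherever a nonconstant one equals a multiple of $\zeta$ in $[-T,1]$. There are at most $3TN$ such multiples, so we obtain at most $J=\frac32\,3^T\,TN$ intervals, called *blocks*.

A block is *barred* at a history if the current net value of its midpoint is at most $-T$. In that case the net value is at most $-T$ on the closure of the block. Otherwise it varies by at most $\zeta$ on the closure.

The *grid bids* are the multiples of $\zeta$ in $[0,T+\zeta]$. In each round, the bidder who wins ties gets the odd multiples and the other gets the even ones. Every real bid $b\in[0,T]$ has a *proxy*: an own grid bid within $\zeta$ of $b$ that beats exactly the same opposing grid bids.

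- For the tie winner, bids in $[2l\zeta,(2l+2)\zeta)$ have proxy $(2l+1)\zeta$.
- For the other bidder, bids in $((2l-1)\zeta,(2l+1)\zeta]$ have proxy $2l\zeta$.

For $b>T$, we define the proxy to be the bidder's highest grid bid.

With grid bids, a round has $K=TN+3\le2TN$ outcomes, so there are $K^{t-1}$ grid histories in round $t$. An outcome $o$ occurs exactly when every bidder $i$ takes an action in a nonempty interval $X_i(o)$ of her grid actions. This interval is the announced bid for the winner, all lower actions for the loser, and $\{\bot\}$ otherwise. Uninvited bidders have only the action $\bot$.

**Step 2: A mixed equilibrium.** Consider lotteries $\tau_i(\cdot\mid B,h)$ over grid actions and beliefs $\mu_i(B\mid h)$, indexed by blocks $B$ and grid histories $h$. Write $\tau_i(\cdot\mid h)=\sum_B\mu_i(B\mid h)\tau_i(\cdot\mid B,h)$. Barred blocks are *allowed* only $\bot$, and other blocks are allowed all their grid actions.

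Define $q_i$ and $V_i$ backwards, starting from $V_i=0$ after round $T$. The number $q_i(B,h,b)$ is the expectation of the current payoff of the midpoint of $B$ plus $V_i(B,ho)$. Here $i$ takes action $b$, the other bidders draw actions independently from $\tau_j(\cdot\mid h)$, and $o$ is the outcome. The value $V_i(B,h)$ is the maximum of $q_i(B,h,b)$ over allowed $b$, and we call the maximizers *optimal*. Both are continuous in $(\tau,\mu)$, and $V_i\ge0$ because $\bot$ is always allowed.

We claim that there is a pair $(\tau,\mu)$ in which $\tau$ uses only optimal actions, $\mu$ starts at the prior and vanishes on blocks of prior mass zero, and
$$\mu_i(B\mid ho)\,\tau_i(X_i(o)\mid h)=\mu_i(B\mid h)\,\tau_i(X_i(o)\mid B,h). \tag{11}$$

To see this, mix any profile of allowed lotteries with weight $\xi>0$ on the uniform lottery over all own grid actions. For the perturbed profile, (11) determines the beliefs continuously. The correspondence that returns all lotteries over the resulting optimal actions has nonempty convex values and a closed graph. It has a fixed point by Kakutani's theorem. Let $\xi\to0$ along a sequence on which these fixed points and their beliefs converge. All claimed properties pass to the limit.

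We make one adjustment at each round-$T$ history. Consider the matrix with entries $\mu_i(B\mid h)\tau_i(b\mid B,h)$, and the polytope of nonnegative matrices with the same row and column sums whose support is contained in its support. A vertex of this polytope has at most $J+K$ nonzero entries. We use a vertex to redefine the lotteries of the blocks with $\mu_i(B\mid h)>0$. This keeps $\tau_i(\cdot\mid h)$, and hence all $q_j$ and $V_j$, unchanged. It still uses only optimal actions.

**Step 3: Purification.** For each grid history $h$ of rounds $1,\dots,T$, we construct a set $S_i(h)$ of positive prior mass with two properties. It meets every block in a possibly empty interval, and the prior conditioned on it gives each block $B$ probability $\mu_i(B\mid h)$. This conditioned prior will be the public belief about $i$. We start with $S_i=[0,1)$.

Given $S_i(h)$, define the pure strategy at $h$ as follows. If $\mu_i(B\mid h)=0$, assign one optimal action to all of $B$. Otherwise split $S_i(h)\cap B$ into consecutive intervals, one for each action in the support of $\tau_i(\cdot\mid B,h)$. Order them by action and give them prior masses proportional to the action probabilities. Types of $B$ to the left or right of $S_i(h)\cap B$ take the first or last action, respectively. Every type thus takes an action that is optimal for its block.

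If $h$ precedes round $T$, define $S_i(ho)$ for each outcome $o$ in one of two ways.

- If $\tau_i(X_i(o)\mid h)>0$, let $S_i(ho)$ consist of the types in $S_i(h)$ whose action lies in $X_i(o)$. The two properties follow from the ordering and from (11).
- Otherwise we *restart* bidder $i$. Choose a small $\kappa>0$, and take from each block $B$ an initial interval of prior mass $\kappa\,\mu_i(B\mid ho)$.

The cells are the intervals between all cut points made. A history before round $T$ adds at most $JK$ cuts, a history of round $T$ adds at most $J+K$, and a restart adds at most $J$. The number of cells is therefore at most
$$\begin{aligned}
J+2JK^{T-1}+(J+K)K^{T-1}+2JK^{T-1}&\le(6J+K)K^{T-1}\\
&\le5\,(6TN)^T\le5\,(24\,T^3/\varepsilon)^T .
\end{aligned}$$

**Step 4: Dependence on the PBS only.** The prior mass of $S_i(h)$ is a positive number determined by $(\tau,\mu)$, multiplied by the $\kappa$ of the last restart of $i$ along $h$, or by 1 if there was none. We choose the finitely many numbers $\kappa$ so that these masses differ whenever the last restarts differ. This excludes only finitely many hyperplanes.

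Let $h\ne h'$ be grid histories of the same round. If some bidder has different last restarts along them, then the beliefs about her differ. Otherwise no restart occurs after their longest common prefix. Their first different outcomes $o,o'$ satisfy $X_i(o)\cap X_i(o')=\emptyset$ for some $i$, so $S_i(h)$ and $S_i(h')$ are disjoint.

Distinct grid histories thus have distinct PBSs, and the strategies are functions of the PBS. The transition function replaces the winning bid by its proxy and moves to the resulting grid history. Outcomes of positive probability are grid outcomes without restarts, so Bayes' rule holds. Every belief is a prior restricted to a union of cells. We have obtained an abstract profile.

**Step 5: Utility loss.** Fix a bidder $i$, a grid history $h$ of round $t$, and a type $\theta$ in the closure of a block $B$. We show by backward induction on $t$ that:

- **(a)** following the strategy of any cell in $B$ yields at least $V_i(B,h)-(T-t+1)\zeta$;
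- **(b)** every strategy yields at most $V_i(B,h)+2(T-t+1)\zeta$.

Suppose that $i$ abstains, places a grid bid, or places a bid in $[0,T]$. The outcome then reveals exactly that each other bidder $j$ acted in $X_j(o)$, where $o$ is the outcome with the proxy substituted. Almost surely each of these events has positive probability, so no $j\ne i$ is restarted. The conditional distribution of the other types is therefore the belief at the next PBS, and the induction hypothesis applies to the continuation.

Claim (a) follows because the cell's action is optimal, and because the current payoff of $\theta$ is within $\zeta$ of that of the midpoint. Claim (b) follows in the same way if $i$ abstains. It also follows if $B$ is not barred and the bid lies in $[0,T]$, since the current payoff is then within $2\zeta$ of the midpoint's payoff from the proxy.

In the remaining cases, $i$ bids above $T$ or bids while $B$ is barred. Winning then yields a total utility of at most zero, as later rounds add at most $T-1$. Losing yields the same outcome and information as abstaining. Since $V_i\ge0$, the utility is at most $q_i(B,h,\bot)+2(T-t)\zeta$. This completes the proof of (b).

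Every history is mapped to a grid history, so every type has utility loss at most $3T\zeta\le\varepsilon/T$ at every history. The profile is thus an $\varepsilon$-PBE.

The same estimates hold when continuation utilities are evaluated at the next PBS, as in the stage auctions of TBS. The two evaluations can differ only after a winning bid above $T$, and there we did not use the beliefs. Since (a) and (b) cover the endpoints of the cells, each of the at most $T$ terms of the verification bound is at most $\varepsilon/T$. ∎

### Proof of Corollary 3

Each bidder now has at most $T$ net value functions. Step 1 of the preceding proof therefore produces at most $1+3T^2N=O(T^4/\varepsilon)$ blocks, which we use as cells. Let every type in block $B$ play the lottery $\tau_i(\cdot\mid B,h)$ from Step 2, with winning bids replaced by their proxies in $h$. Let the belief give $B$ weight $\mu_i(B\mid h)$ and follow the prior within $B$. Equation (11) gives Bayesian updating. The lotteries use only optimal actions, so the induction of Step 5 applies and bounds every utility loss by $\varepsilon$. ∎
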